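# Elasticity with respect to a measure: every space of tangential stresses occurs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A structure described by a measure $\mu$ on $\mathbb R^n$ has a tangent space $T_\mu(x)$ and a space of tangential stresses $M_\mu(x)$. The latter consists of symmetric matrices with range in $T_\mu(x)$. We show that for $n\ge2$ this is the only pointwise relation between them. Any measurable pair of fields on the unit cube which satisfies it is realized, outside a set of arbitrarily small volume, by the Lebesgue measure on a compact set. The exceptional set cannot be avoided in general. When the prescribed tangent space is $\mathbb R^n$, the compact set can be chosen Ahlfors regular and supporting a Poincaré inequality.

## 1. Introduction

Solids, membranes, trusses and their junctions can be treated on the same footing if an elastic structure is identified with its distribution of mass $\mu$. The geometry is then read from $\mu$ through two fields of linear spaces. The tangent space $T_\mu(x)$ of [7] collects the fluxes which the structure can conduct at $x$. The space $M_\mu(x)$ of [6] collects the stresses which it can sustain there (see also [14]).

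Bouchitté [5] used this language to predict the compliance of light structures, and reduced the lower bound to his vanishing mass conjecture. The conjecture has now been proved by Gennaioli and Rindler [10]. The limit compliance was justified in [4, 2] and, for suitable loads, as a full $\Gamma$-limit in [3].

Our subject is another ingredient of [5], the link between the two spaces. If $P_\mu(x)$ is the orthogonal projector on $T_\mu(x)$, one always has
$$M_\mu(x)\subset\{P_\mu(x)\,\xi\,P_\mu(x)\ :\ \xi\ \text{symmetric}\}.\tag{1.1}$$
This is how the dimension of a structure bounds the rank of its stresses. Section 3 of [5] also records, after [8], that (1.1) is an equality under a mild assumption of regularity by blow-up. The elastic degrees of freedom are then determined by the scalar ones. It is natural to ask how much of this equality survives for a general measure.

We show that none of it does. Every pair of spaces compatible with (1.1) occurs, already for a homogeneous material filling a compact subset of the cube of almost full volume. Both fields can be prescribed outside a small set. When $T_\mu=\mathbb R^n$, the space $M_\mu$ remains arbitrary even under the standard assumptions of scalar analysis, namely volume growth and a Poincaré inequality at all scales. Such a body may, for example, sustain only hydrostatic stresses on most of its volume, or only trace free ones.

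The closest earlier results concern limits of composites. Milton and Cherkaev [13] designed extremal materials which support a prescribed subspace of stresses, and Camar-Eddine and Seppecher [9] determined the closure of the set of elasticity functionals. Milton, Briane and Harutyunyan [12] inserted thin walls of extremal material in a body, in order to free some strains at a negligible cost for given stresses. We borrow from [12] the idea of thin walls, and from the pentamode lattice of [13] the use of nodes at which equilibrium fixes the ratios of the forces.

The strains freed in [12] are sums of slips $a\otimes\nu+\nu\otimes a$ along the walls, each orthogonal to the supported stresses. A dilation cannot be freed in this way while all trace free stresses are kept. Our wall is a closed shell containing connected trusses, which transmit work from one face of the shell to the others, so that only the total work has to vanish. We pass from one cell to a single set by an iteration in the spirit of Alberti's Lusin type theorem [1]. Compact sets with holes at all scales which support a Poincaré inequality were constructed in [11].

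Section 2 contains the definitions and the statements. The trusses and the basic cell are built in Section 3, and the compact set in Section 4. In Section 5 we modify the construction to obtain volume growth and the Poincaré inequality.

## 2. Setting of the problem and main results.

**Notations.** Throughout, $n\ge2$, $Y=[0,1]^n$, and $\mathbb S$ is the space of symmetric $n\times n$ matrices. For a subspace $T\subset\mathbb R^n$, $\mathbb S(T)$ consists of the elements of $\mathbb S$ with range in $T$. Scalar products are denoted by a dot, and $e(u)$ is the symmetric gradient. Cubes are closed and parallel to the axes. We write $|A|$ for the volume of $A$, $\|\cdot\|_A$ for the norm of $L^2(A)$, and $\mathcal D(A)$ for the smooth functions, scalar or not, with compact support in the interior of $A$.

**Tangent space and tangential stresses.** Let $\mu$ be a finite positive measure. A field $\sigma\in L^2_\mu$ with values in $\mathbb R^n$ or in $\mathbb S$ is *admissible* if $\operatorname{div}(\sigma\mu)=v\mu$ on $\mathbb R^n$ for some $v\in L^2_\mu$. Then $T_\mu$ is the smallest measurable field of subspaces which contains $\mu$-a.e. the values of each admissible vector field. The field $M_\mu$ is defined in the same way from the admissible $\mathbb S$-valued fields. The rows of an admissible stress are admissible, which gives (1.1), that is $M_\mu\subset\mathbb S(T_\mu)$.

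**Theorem 2.1.** *Let $T(x)\subset\mathbb R^n$ and $M(x)\subset\mathbb S(T(x))$ be measurable fields of subspaces on $Y$, and let $0<\delta<1$. There are a compact set $K\subset Y$ and a measurable set $K^*\subset K$ with $|Y\setminus K^*|<\delta$ such that $\mu=1_K\,dx$ satisfies*
$$T_\mu(x)=T(x),\qquad M_\mu(x)=M(x)\qquad\text{for a.e. }x\in K^*.$$

We call a compact set $K$ *regular* if there is $C\ge1$ such that, for all $x\in K$, $0<r\le1$ and all Lipschitz $u:\mathbb R^n\to\mathbb R$,
$$|K\cap B(x,r)|\ge \frac{r^n}{C},\qquad \min_{a\in\mathbb R}\|u-a\|_{K\cap B(x,r)}\le Cr\,\|\nabla u\|_{K\cap B(x,Cr)}.\tag{2.1}$$

**Theorem 2.2.** *If $T\equiv\mathbb R^n$, the set $K$ of Theorem 2.1 can be chosen regular, with $T_\mu=\mathbb R^n$ a.e. on the whole of $K$. If moreover $M$ has constant dimension $m$, one can also require that $\dim M_\mu=m$ a.e. on the whole of $K$.*

**Compliance.** Let $j$ be a positive definite quadratic form on $\mathbb S$, $F$ a finite $\mathbb R^n$-valued measure on $Y$, and $\Sigma\subset Y$ a compact set. As in [5] we put
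$$j_k(z)=\sup\{z\cdot\xi-j^*(\xi):\ \xi\in\mathbb S,\ \operatorname{rank}\xi\le k\},$$
$$E_k(\mu)=\sup\Big\{\langle F,u\rangle-\int j_k(e(u))\,d\mu\ :\ u\in\mathcal D(\mathbb R^n),\ u=0\text{ on }\Sigma\Big\}.$$
Then $c=E_n$ is the usual compliance and $E_{n-1}$ is the compliance of the vanishing mass model. In [5] the equality $E_k(\mu)=c(\mu)$ is derived from $\dim T_\mu\le k$. The next statement, which involves no exceptional set, shows that it can also hold for every load in full dimension.

**Corollary 2.3.** *i) There are regular sets $K\subset Y$, of volume arbitrarily close to $1$, such that $\mu=1_K\,dx$ has $T_\mu=\mathbb R^n$ and $M_\mu=\{0\}$ $\mu$-a.e., and $c(\mu)=+\infty$ whenever $F$ is not concentrated on $\Sigma$.*

*ii) If $n\ge3$, there are compact sets $K\subset Y$, of volume arbitrarily close to $1$, such that $\mu=1_K\,dx$ satisfies $\mu$-a.e.*
$$T_\mu=\mathbb R^n,\qquad M_\mu=\{a\otimes e_n+e_n\otimes a:\ a\in\mathbb R^n\},$$
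*and $E_2(\mu)=\dots=E_n(\mu)$ for every $F$ and every $\Sigma$ with $\mu(\Sigma)=0$.*

**Remark 2.4.** One cannot take $K^*=K$ in general, because no measure $\mu\neq0$ has $M_\mu=\mathbb R I$ $\mu$-a.e. Otherwise there would be an admissible stress $pI\ne0$. Then $\nabla(p\mu)$ has a density in $L^2_\mu$, so $p\xi$ is admissible for every $\xi\in\mathbb S$. Hence $M_\mu=\mathbb S$ where $p\ne0$.

**Remark 2.5.** The relaxed elastic energy of $\mu$ has density $\min\{j(z+\zeta):\zeta\perp M_\mu(x)\}$, see [6]. For $M\equiv\mathbb RI$ this is a multiple of $(\operatorname{tr}z)^2$ on $K^*$, so the solid behaves there as a compressible fluid. Yet in Theorem 2.2 the blow-ups of $\mu$ converge at almost every point to the Lebesgue measure on $T_\mu(x)$, locally in total variation. A regularity assumption which gives equality in (1.1) must therefore ask for more than this convergence and (2.1).

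## 3. Trivalent trusses and the basic cell.

We shall carry several stresses and fluxes at once. Fix $m,k\ge0$ and put $\mathbb W=\mathbb S^m\times(\mathbb R^n)^k$. For $w=(\xi_1,\dots,\xi_m,b_1,\dots,b_k)$, let $M(w)$ be the span of the $\xi_i$, and let $T(w)$ be the span of the $b_i$ and of the ranges of the $\xi_i$. We denote by $\Pi_w$ the orthogonal projector on $M(w)^\perp$ when it acts on a matrix, and on $T(w)^\perp$ when it acts on a vector. Differential operators act on each component of a $\mathbb W$-valued field.

**Potentials.** For a vector field put $\mathcal B\Phi=\Delta\Phi-\nabla\operatorname{div}\Phi$, and for an $\mathbb S$-valued field put
$$\mathcal B\Phi=\Delta\Phi-2e(\operatorname{div}\Phi)+(\operatorname{div}\operatorname{div}\Phi)\,I.$$
A direct computation gives
$$\operatorname{div}\mathcal B\Phi=0\ \text{ for all }\Phi,\qquad \mathcal B\Phi=\Delta\Phi\ \text{ if }\operatorname{div}\Phi=0.\tag{3.1}$$
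Every constant $w$ equals $\mathcal Bq_w$ for a homogeneous quadratic polynomial $q_w$ depending linearly on $w$. By linearity it suffices to treat a single component $\tau\otimes\tau$ or $\tau$. One then takes $q_w=\frac12(x\cdot\nu)^2w$, with a unit vector $\nu\perp\tau$.

**Trusses.** By a *truss* we mean a connected, locally finite, $\mathbb Z^n$-periodic graph with straight edges in $\mathbb R^n$ and periodic weights $\omega_{ab}=\omega_{ba}\neq0$ on its edges, such that every vertex $a$ has exactly three edges, pairwise non-parallel, and
$$\sum_b\omega_{ab}(b-a)=0.\tag{3.2}$$
Thus (3.2) determines the three weights at $a$ up to a common factor. Edges may cross at points which are not vertices.

An edge $[a,b]$ with unit direction $\tau$ carries the axial force $N=\omega_{ab}|b-a|$, that is, the stress $N\tau\otimes\tau\,\mathcal H^1$. By (3.2) the sum of these stresses is a periodic divergence free measure. Its mean is $\sum\omega_{ab}(b-a)\otimes(b-a)$, where the sum runs over the edges modulo $\mathbb Z^n$.

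**Lemma 3.1.** *For any $\xi_1,\dots,\xi_m\in\mathbb S$ there are trusses $\Gamma_1,\dots,\Gamma_m$ with these mean stresses, in the following general position. A vertex lies on no edge of any $\Gamma_i$ except its own three. Every other point lies on at most two edges, and if there are two they are not parallel.*

*Proof.* Consider the directions $v=e_i$ and $v=e_i\pm e_l$, $i<l$. The matrices $v\otimes v$ span $\mathbb S$ and satisfy
$$\sum_{i<l}\sum_\pm(e_i\pm e_l)\otimes(e_i\pm e_l)=2(n-1)\sum_ie_i\otimes e_i .$$
No coefficient of this relation vanishes. So every $\xi\in\mathbb S$ is a combination of the $v\otimes v$ with all coefficients nonzero.

Choose successively one closed geodesic of the torus $\mathbb R^n/\mathbb Z^n$ in each direction $v$, so that all of them meet the first and no point lies on three. This is possible because each step excludes only finitely many points of the first geodesic. Their lift to $\mathbb R^n$ is a periodic system of lines. It is connected, since its projection is connected and the directions include $e_1,\dots,e_n$.

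Take $m$ generic translates of this system, so that no two lines coincide and no point lies on three lines. Load the lines of the $i$-th system with nonzero constant axial forces giving the mean stress $\xi_i$.

We now modify, periodically, each crossing of two lines *of the same system*. Place the origin at the crossing. Let $\tau,\tau'$ be the unit directions and $N,N'$ the forces. For nonzero numbers $a_1<a_2$ and $a_3<a_4$, put $p_1=a_1\tau$, $p_2=a_2\tau$, $p_3=a_3\tau'$, $p_4=a_4\tau'$ and
$$(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=\Big(\frac{a_2}{a_2-a_1},\ \frac{-a_1}{a_2-a_1},\ \frac{-a_4}{a_4-a_3},\ \frac{a_3}{a_4-a_3}\Big).$$
Then $\sum\lambda_i=0$ and $\sum\lambda_ip_i=0$. Hence, for $c>0$, the weights $c\lambda_i\lambda_l$ on the six segments $[p_i,p_l]$ are in equilibrium, and their stress has zero integral. This is the classical self-stress of a complete quadrangle.

Its axial force on $[p_1,p_2]$ is $-ca_1a_2/(a_2-a_1)$. This equals $-N$ for the choice
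$$(a_1,a_2)=\frac{N}{2c}\,(1,2)\ \text{ if }N>0,\qquad (a_1,a_2)=\frac{2|N|}{c}\,(-1,1)\ \text{ if }N<0.$$
Choose $(a_3,a_4)$ from $N'$ in the same way. For large $c$ the quadrangles lie in small disjoint balls which meet no other line.

Add the self-stress and delete the segments $[p_1,p_2]$ and $[p_3,p_4]$, which are now unloaded. The crossing is replaced by the cycle $p_1p_3p_2p_4$, with one of the four outgoing segments attached to each $p_i$. Taking the points $p_i$ as vertices, we obtain a truss with the same mean stress.

The four new edges meet the two lines only at their endpoints. Two adjacent ones meet only at their common vertex, and two opposite ones are not collinear. This gives the general position. ∎

The next lemma says that a shell of bounded thickness cut from a truss lets an arbitrarily large core be strained, provided the total work vanishes.

**Lemma 3.2.** *Let $\Gamma$ be a truss with mean stress $\xi$. There is $R_0$ with the following property. For every integer $R>R_0$ and every $\zeta\in\mathbb S$ with $\zeta\cdot\xi=0$ there is a displacement $U$ of the vertices, linear in $\zeta$, such that*
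$$U(a)=\zeta a\ \text{ if }|a|_\infty\le R-R_0,\qquad U(a)=0\ \text{ if }|a|_\infty\ge R+R_0,$$
*and such that on every edge*
$$|(U(b)-U(a))\cdot(b-a)|\le|\zeta|\,|b-a|^2.\tag{3.3}$$

*Proof.* Let $H$ be a finite connected subgraph containing a fixed representative of each edge modulo $\mathbb Z^n$, and vertices $a_0,a_0+e_1,\dots,a_0+e_n$. Let $D$ be an integer with $H\subset\{|x|_\infty\le D\}$, and put $R_0=3D+1$.

Call *free* the vertices of the union of the graphs $H+z$ with $z\in\mathbb Z^n$ and $R-2D\le|z|_\infty\le R+2D$. This union is connected because $n\ge2$. A vertex which is not free is either *inner*, with $|a|_\infty<R-D$, or *outer*, with $|a|_\infty>R+D$. Put $U_0(a)=\zeta a$ at the inner vertices and $U_0(a)=0$ at all the others.

Each edge $[a,b]$ is the translate of its representative by some $z\in\mathbb Z^n$. Put $\lambda_{ab}=\zeta(b-a)\cdot(b-a)$ if $|z|_\infty\le R$, and $\lambda_{ab}=0$ otherwise. We look for $U$, equal to $U_0$ at the vertices which are not free, such that
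$$(U(b)-U(a))\cdot(b-a)=\lambda_{ab}\quad\text{on every edge.}\tag{3.4}$$
An inner endpoint forces $|z|_\infty<R$ and an outer one forces $|z|_\infty>R$. So $U_0$ already satisfies (3.4) on the edges without a free endpoint.

The other edges give a finite linear system for the values of $U$ at the free vertices. The kernel of its adjoint consists of the weights on these edges which satisfy (3.2) at each free vertex. Such weights are proportional to $\omega$ at each free vertex. The factor is the same everywhere, because the free vertices are connected and $\omega$ never vanishes. Hence there is only one solvability condition, which can be written as a sum over all edges:
$$\sum\omega_{ab}\lambda_{ab}=\sum\omega_{ab}\,(U_0(b)-U_0(a))\cdot(b-a).$$
The left side is $(2R+1)^n\,\xi\cdot\zeta=0$. The right side vanishes by (3.2), since $U_0$ has finite support. Thus (3.4) has a solution, which can be chosen linear in $\zeta$. ∎

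**Proposition 3.3.** *Let $w\in\mathbb W$ and $\eta>0$. There are an open set $G$ with closure in the interior of $Y$, a finite union of cubes $Y'\subset Y$, and a divergence free field $W$ with $W-w\in\mathcal D(Y)$, such that*
$$W=0\text{ on }G,\qquad |G|\le\eta,\qquad|Y\setminus Y'|\le\eta,\qquad\|W-w\|_Y\le\eta.$$
*Moreover, for all $\zeta\in M(w)^\perp$ and $\nu\in T(w)^\perp$ of norm at most $1$, there are a vector field $u$ and a function $v$ in $\mathcal D(Y)$, bounded by $\eta$, such that*
$$e(u)=\zeta\text{ on }Y',\qquad\|e(u)-\zeta\|_{Y\setminus G}\le\eta,\qquad\|\nabla v-\nu\|_{Y\setminus G}\le\eta.$$

*Proof.* We work in a large cube and rescale at the end. Three parameters are chosen in this order: a small $\alpha$, a large integer $R$, and a small $\varepsilon$. The constants $C$ do not depend on $R,\varepsilon,\zeta,\nu$. We put $d(x)=|x|_\infty-R$.

*Step 1: the lattice.* Let $\Gamma$ be the union of the trusses given by Lemma 3.1 for the matrices of $w$. If $m=0$, use one truss with mean stress zero. Then $\Gamma$ carries a periodic divergence free $\mathbb W$-valued measure $S$ with mean $w$. To obtain its vector components, join a vertex $a$ to $a+e_i$ by a path and sum the translates of the unit current along this path. The result is divergence free and has mean $e_i$.

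Call *nodes* the vertices and the crossing points, and *bars* the segments between consecutive nodes. Fix $r>0$ smaller than a third of the length of every bar. Fix $t>0$ so small that the $2t$-neighbourhoods of two distinct bars can meet only inside $B(a,r)$, where $a$ is a common endpoint.

Since $\zeta\cdot\xi_i=0$, Lemma 3.2 applies to each truss. Along an edge with direction $\tau$, interpolate $U\cdot\tau$ linearly. At a crossing point the two directions are independent, so we can choose a vector $U$ with the two required components. We obtain a displacement of all nodes, linear in $\zeta$, which satisfies (3.3) on every bar. It can be taken equal to $\zeta x$ where $d\le-C$ and to $0$ where $d\ge C$.

*Step 2: the fibres.* Let $\psi$ and $\pi$ be smooth $1$-periodic functions on $\mathbb R$. We require $0\le\psi\le1$, with $\psi=0$ at distance at most $\alpha$ from $\mathbb Z$ and $\psi=1$ at distance at least $2\alpha$. We require $\pi'=1$ at distance at least $\alpha$ from $\mathbb Z$.

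For each of the finitely many directions $\tau$ of bars, choose an orthonormal basis $\mathcal N_\tau$ of $\tau^\perp$, and let $\mathcal N$ be their union. Fix a smooth probability density $\rho$ with support in $B(0,t)$, and define another one by
$$\rho_\varepsilon(x)=c_\varepsilon\,\rho(x)\prod_{y\in\mathcal N}\psi(x\cdot y/\varepsilon).$$
If $4\alpha\,\#\mathcal N<1/2$, then $c_\varepsilon\le2$ for small $\varepsilon$. The field $S*\rho_\varepsilon$ is smooth, periodic, divergence free and bounded by $C$. It has mean $w$ and vanishes outside the closed set $\Gamma_\varepsilon=\Gamma+\operatorname{spt}\rho_\varepsilon$. The periodic solution with zero mean of $\Delta\Phi_1=S*\rho_\varepsilon-w$ is divergence free, and $\|\Phi_1\|_{H^2(Y)}\le C$.

In $\Gamma_\varepsilon$ each bar has become a bundle of thin fibres, which we now bend. Let $[a,b]$ be a bar with direction $\tau=(b-a)/|b-a|$. Put $J=U(b)-U(a)$ and $s=(x-a)\cdot\tau$. Fix a smooth function $\gamma(s)$ equal to $0$ for $s\le r$ and to $1$ for $s\ge|b-a|-r$. In the $2t$-neighbourhood of the bar set
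$$\tilde u(x)=U(a)+\gamma(s)J-\gamma'(s)\,(J\cdot p(x))\,\tau,\qquad p(x)=\varepsilon\sum_{y\in\mathcal N_\tau}\pi\Big(\frac{(x-a)\cdot y}{\varepsilon}\Big)\,y.$$
These definitions agree on overlaps, where they all equal the value of $U$ at the common node. At the points of $[a,b]+\operatorname{spt}\rho_\varepsilon$ the matrix $\nabla p$ is the projector on $\tau^\perp$, so that
$$e(\tilde u)=\big(\gamma'(s)\,J\cdot\tau-\gamma''(s)\,J\cdot p\big)\,\tau\otimes\tau .$$
By (3.3), $|J\cdot\tau|\le C$. Once $R$ is fixed, take $\varepsilon$ so small that $\varepsilon|J|\le1$ for all bars and all $|\zeta|\le1$. Then $|e(\tilde u)|\le C$ on $\Gamma_\varepsilon$. There is also $R_1$, independent of $R$ and $\varepsilon$, such that $|\tilde u-\zeta x|\le C$ where $d\le-R_1$, and $\tilde u=0$ where $d\ge R_1$.

*Step 3: the slits.* Let $\nu_1,\dots,\nu_q$ be an orthonormal basis of $T(w)^\perp$ and put
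$$\beta(x)=\prod_{l=1}^q\frac{\psi(x\cdot\nu_l)}{\int_0^1\psi},$$
with $\beta=1$ if $q=0$. Solve $\Delta\varphi=\beta-1$ with $\varphi$ a periodic function of the variables $x\cdot\nu_l$. Then $\Phi_2=\varphi w$ is divergence free.

*Step 4: gluing.* All the following cut-off functions have first and second derivatives bounded by $C$:

- $\chi_0=1$ in the $t$-neighbourhood of $\Gamma$, with support in its $2t$-neighbourhood;
- $\chi_1=1$ on $\{|d|\le R_1+1\}$, with support in $\{|d|<R_1+2\}$;
- $\theta_i=1$ on $\{d\le-R_1-i-1\}$, with support in $\{d<-R_1-i\}$.

Define
$$W=w+\mathcal B(\chi_1\Phi_1+\theta_2\Phi_2),\qquad u=\theta_0\,\zeta x+(1-\theta_0)\chi_0\tilde u,\qquad v=\theta_3\sum_l(\nu\cdot\nu_l)\,\pi(x\cdot\nu_l),$$
$$G=\big(\{|d|<R_1+1\}\setminus\Gamma_\varepsilon\big)\ \cup\ \big\{d<-R_1-3,\ \operatorname{dist}(x\cdot\nu_l,\mathbb Z)<\alpha\text{ for some }l\big\}.$$
By (3.1), $W$ is divergence free. It equals $S*\rho_\varepsilon$ on $\{|d|<R_1+1\}$ and $\beta w$ on $\{d<-R_1-3\}$. Hence $W=0$ on $G$.

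Let $Y_R=\{d\le R_1+3\}$ and $Y_R'=\{d\le-R_1-4\}$. The fields $W-w$, $u$, $v$ belong to $\mathcal D(Y_R)$. We have $e(u)=\zeta$ on $Y'_R$ and $\nabla v=\nu$ on $Y_R'\setminus G$. Outside $G$, both $e(u)$ and $\nabla v$ are bounded by $C$.

The shell $Y_R\setminus Y'_R$ meets at most $CR^{n-1}$ unit cells. On each of them the $L^2$ norm of $W-w$ is at most $C$, by the $H^2$ bound on $\Phi_1$. Therefore
$$|Y_R\setminus Y'_R|+\|e(u)-\zeta\|^2_{Y_R\setminus G}+\|\nabla v-\nu\|^2_{Y_R\setminus G}\le CR^{n-1},$$
$$|G|+\|W-w\|_{Y_R}^2\le C_n\,\alpha\,(1+|w|^2)\,R^n+CR^{n-1},$$
where $C_n$ depends only on $n$.

Choose $\alpha$ small, then $R$ large, then $\varepsilon$. Finally tile $Y$ with small homothetic copies of $Y_R$, rescaling $u$ and $v$ so that their gradients are unchanged. If the copies are small enough, $u$ and $v$ are bounded by $\eta$. ∎

**Remark 3.4.** In the language of [12, 13], every extremal material $j_M(z)=\min\{j(z+\zeta):\zeta\perp M\}$ is thus a limit of periodic perforations of the material $j$ with vanishing porosity. Indeed, take $w$ with $M(w)=M$, and let $j_\eta(z)$ be the infimum of $\int_{Y\setminus G}j(z+e(u))$ over smooth periodic $u$. The displacements of Proposition 3.3 give $\limsup_{\eta\to0}j_\eta\le j_M$. Its stresses and Fenchel's inequality give $\liminf_{\eta\to0} j_\eta(z)\ge\sup_{\xi\in M}(z\cdot\xi-j^*(\xi))=j_M(z)$.

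## 4. Construction of the compact set.

The cell of Section 3 can only be inserted where the fields are constant. The next statement first makes them constant on most of the set.

**Proposition 4.1.** *For each $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta,n,m,k$, with the following property. Let $K\subset Y$ be a finite union of equal non-overlapping cubes, and let $h:K\to\mathbb W$ be constant on each of them. Let $W\in\mathcal D(\mathbb R^n)$ be a divergence free $\mathbb W$-valued field, and let $\eta>0$. Subdivide the cubes into sufficiently small equal cubes $Q$, and let $P$ be the union of the concentric cubes $Q'$ of volume $(1-\delta)|Q|$. Then:*

*i) There are an open set $G\subset P$, with $|G\cap Q|\le\eta|Q|$ for all $Q$, and a divergence free field $W'$ with $W'-W\in\mathcal D(K)$, such that*
$$W'=0\text{ on }G,\qquad\|W'-h\|_P\le\eta,\qquad\|W'-W\|_K\le C_\delta\|W-h\|_K+\eta.$$

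*ii) For all $\zeta\in\mathbb S$ and $\nu\in\mathbb R^n$ of norm at most $1$ there are $u,v\in\mathcal D(P)$, bounded by $\eta$, such that*
$$\|e(u)-\Pi_h\zeta\|_{P\setminus G}\le\eta,\qquad\|\nabla v-\Pi_h\nu\|_{P\setminus G}\le\eta.$$
*Moreover $e(u)=\Pi_h\zeta$ on a finite union of cubes $P'\subset P$, independent of $\zeta$, with $|P\setminus P'|\le\eta$.*

*Proof.* The Newtonian potential $\Phi=\Delta^{-1}W$ is smooth and divergence free, so $W=\mathcal B\Phi$. Let $\Phi_Q$ be its Taylor polynomial of degree two at the centre $x_Q$ of $Q$. Then $\mathcal B\Phi_Q=W(x_Q)$. Let $\chi_Q\in\mathcal D(Q)$ be equal to $1$ near $Q'$, and obtained by rescaling a fixed function. On $Q$ put
$$W''=W+\mathcal B\Big(\chi_Q\big(\Phi_Q-\Phi+q_{h-W(x_Q)}(x-x_Q)\big)\Big).$$
This field is divergence free and equals $h$ near $Q'$. If $\ell$ is the side of $Q$, Taylor's formula gives
$$|W''-W|\le C_\delta\Big(|W-h|+\ell\,\sup_Y|\nabla^3\Phi|\Big).$$
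For small $\ell$ the last term contributes at most $\eta/2$. It remains to replace the constant $h$ in each $Q'$ by a rescaled copy of the field of Proposition 3.3, applied with $\eta/2$. ∎

**Proof of Theorem 2.1.** Fix an integer $L\ge2$. By a grid cube we mean a cube of one of the grids of mesh $L^{-i}$ in $Y$.

Take $k=n$ and let $m$ be the largest dimension of $M(x)$. Say that $w\in\mathbb W$ is *nondegenerate* if its $m$ matrices are linearly independent and so are its $n$ vectors. Such $w$ are dense. Measurable orthonormal bases of $M(x)$ and $T(x)$, completed by zeros, define a bounded map $V_0:Y\to\mathbb W$. Since $M\subset\mathbb S(T)$, it satisfies $M(V_0)=M$ and $T(V_0)=T$.

Put $\delta_s=2^{-s-2}\delta$ and choose a decreasing sequence $0<\eta_s\le\delta_s$ with $C_{\delta_{s+1}}\eta_s\le2^{-s}$. In what follows, $\zeta$ and $\nu$ run through fixed orthonormal bases of $\mathbb S$ and $\mathbb R^n$.

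*i) The iteration.* Start with $K_0=Y$ and $W_0=0$. Suppose that we have a finite union of grid cubes $K_{s-1}$, a smooth divergence free field $W_{s-1}$ vanishing outside it, and a bounded measurable map $V_{s-1}:K_{s-1}\to\mathbb W$.

Choose $h_s$, constant on the cubes of some grid, with $\|h_s-V_{s-1}\|_{K_{s-1}}\le\eta_s$ and such that, outside a set of volume $\eta_s$,
$$\dim M(h_s)=\dim M(V_{s-1}),\qquad\dim T(h_s)=\dim T(V_{s-1}).\tag{4.1}$$
To find it, work separately on each level set of the two dimensions. Approximate $V_{s-1}$ there by a simple function with values in its range, then approximate the level sets of that function by unions of grid cubes.

Apply Proposition 4.1 to $K_{s-1},h_s,W_{s-1},\delta_s,\eta_s$, with grid cubes $Q$. We get sets $P_s,G_s$, a field $W_s$, and functions $u_s^\zeta,v_s^\nu$. Let $K_s$ be the union of those cubes of $K_{s-1}$, in a very fine grid, which are not contained in $G_s$. If this grid is fine enough, then
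$$|u_s^\zeta|\le2\eta_s,\qquad\|e(u_s^\zeta)-1_{P_s}\Pi_{h_s}\zeta\|_{K_s}\le3\eta_s,\tag{4.2}$$
$$|v_s^\nu|\le2\eta_s,\qquad\|\nabla v_s^\nu-1_{P_s}\Pi_{h_s}\nu\|_{K_s}\le3\eta_s.\tag{4.3}$$
Since $K_{s-1}\setminus G_s\subset K_s\subset K_{s-1}$, the field $W_s$ vanishes outside $K_s$.

Finally put $V_s=V_{s-1}$ on $P_s$. On $K_{s-1}\setminus P_s$ let $V_s$ be a measurable map with nondegenerate values and $|V_s-W_s|\le\eta_s$. Then $\|W_s-V_s\|_{K_s}\le3\eta_s$, and so
$$\|W_{s+1}-W_s\|_{\mathbb R^n}\le4C_{\delta_{s+1}}\eta_s+\eta_{s+1}\le5\cdot2^{-s}.$$

*ii) The limit.* Let $K=\bigcap K_s$ and $K^*=K\cap\bigcap P_s$. Then $|Y\setminus K^*|\le\sum(\delta_s+\eta_s)<\delta$. The fields $W_s$ converge in $L^2(\mathbb R^n)$ to a divergence free field $W$ which vanishes outside $K$.

Almost every $x\in K$ belongs to $P_s$ for all large $s$. So $V_s(x)$ is eventually constant, and its final value is $W(x)$. In particular
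$$W=V_0\ \text{ a.e. on }K^*,\qquad W\text{ is nondegenerate a.e. on }K\setminus K^*.\tag{4.4}$$
Also $h_s\to W$ a.e. on $K$, and at almost every point (4.1) holds for all large $s$. The projector on the range of a linear map is continuous as long as the rank is constant. Therefore $\Pi_{h_s}\to\Pi_W$ a.e. on $K$, and (4.2) gives
$$u_s^\zeta\to0\ \text{ uniformly},\qquad e(u_s^\zeta)\to\Pi_W\zeta\ \text{ in }L^2(K).\tag{4.5}$$

*iii) Identification of the spaces.* The components of $W$ are admissible for $\mu=1_K\,dx$, and so are the rows of its matrix components. Hence $M(W)\subset M_\mu$ and $T(W)\subset T_\mu$.

Conversely, let $\sigma\in L^2_\mu$ be $\mathbb S$-valued, and assume only that $\operatorname{div}(\sigma\mu)$ is a Radon measure in an open set $O$. For scalar $\varphi\in\mathcal D(O)$,
$$\int\varphi\,\sigma\cdot e(u^\zeta_s)\,d\mu=-\int\sigma\nabla\varphi\cdot u^\zeta_s\,d\mu-\langle\operatorname{div}(\sigma\mu),\varphi u^\zeta_s\rangle.\tag{4.6}$$
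By (4.5) the right side tends to $0$ and the left side to $\int\varphi\,\sigma\cdot\Pi_W\zeta\,d\mu$. Thus $\sigma\in M(W)$ a.e. on $K\cap O$.

Taking $O=\mathbb R^n$ gives $M_\mu=M(W)$ a.e. on $K$. The same argument with (4.3) gives $T_\mu=T(W)$. We conclude by (4.4). ∎

## 5. Volume growth and the Poincaré inequality.

The thin fibres in the voids $G_s$ give no uniform control of the constant in (2.1). We shall therefore fill these voids with a structure which conducts well and has almost no stiffness. It is obtained by repeating one fixed pattern, which itself comes from Proposition 4.1.

**Fluxes.** A *flux* on a family of cubes of one grid assigns a number $g_f$ to each face $f$, in such a way that the total outflow from every cube is zero. Here $g_f$ is read as the normal component in the positive coordinate direction. Let $|g|_Q$ be the largest $|g_f|$ over the faces of $Q$.

On each cube there is a unique field of the form $b=(\alpha_i+\beta_ix_i)_{i\le n}$ with these normal components, the lowest order Raviart–Thomas field. It is divergence free and its components are bounded by $|g|_Q$.

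Let $g$ be a flux on one cube $Q$, and consider a family of subcubes of $Q$ in a finer grid which covers $\partial Q$. An *extension* of $g$ to this family is a flux which agrees with $g$ on $\partial Q$ and vanishes on the other faces belonging to only one cube of the family.

A family of cubes is *linked* if any two of them are joined by a chain in the family in which consecutive cubes share a face. It is *locally linked* if, for every point, the cubes of the family containing that point form a linked family.

**Lemma 5.1.** *There are an integer $L$, a number $A\ge1$, and a family $\mathcal P$ of cubes of the grid of mesh $1/L$ in $Y$, divided into active and passive cubes, with the following properties.*

*i) $\mathcal P$ is linked and locally linked, and contains all the cubes which touch $\partial Y$. The passive cubes have total volume at least $1/2$.*

*ii) For each $\zeta\in\mathbb S$ there is $u_\zeta\in\mathcal D(Y)$ with $e(u_\zeta)=\zeta$ on the passive cubes and $\|e(u_\zeta)-\zeta\|_{\bigcup\mathcal P}\le|\zeta|/4$.*

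*iii) Each flux on $Y$ with $|g|_Y\le1$ has an extension to $\mathcal P$ such that*
$$\sum_{Q\in\mathcal P}|Q|\,|g|_Q^2\le A,\qquad\sum_{Q\ \mathrm{active}}|Q|\,|g|^2_Q\le\frac12.$$

*Proof.* Take a basis of the $(2n-1)$-dimensional space of divergence free Raviart–Thomas fields on $Y$. By cutting off a potential, extend each of them to a smooth divergence free field with compact support. This defines $W$, with $m=0$ and $k=2n-1$.

Apply Proposition 4.1 with $K=Y$, a small $\delta$, $\eta=\delta$, and $h$ so close to $W$ that $C_\delta\|W-h\|_Y\le\delta$. Since $m=0$, we have $\Pi_h\zeta=\zeta$. Also $|G|\le\delta$ and $|Y\setminus P'|\le2\delta$.

By linear combination, each Raviart–Thomas field $b$ with $|g|_Y\le1$ yields a smooth divergence free field $b'$, equal to $b$ near $\partial Y$ and to $0$ on $G$. Starting from a basis of $\mathbb S$, we likewise get $u_\zeta\in\mathcal D(Y)$, linear in $\zeta$, with $e(u_\zeta)=\zeta$ on $P'$. With $C$ independent of $\delta$,
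$$\|b'\|^2_{Y\setminus P'}\le C\delta,\qquad\|e(u_\zeta)-\zeta\|^2_{Y\setminus G}\le C\delta|\zeta|^2.$$
Fix $\delta$ so that $C\delta<1/16$ and $3\delta<1/2$.

Consider a coarse grid of mesh $1/L_1$ in $Y$. Let $Z$ be the union of all its one-dimensional edges and of those of its cubes which meet $Y\setminus G$. This set is connected. Let $L\ge3L_1$ be a multiple of $L_1$, and let $\mathcal P$ consist of the cubes of mesh $1/L$ which meet $Z$. Declare passive those contained in $P'$.

If $L_1$ and then $L$ are large, $\bigcup\mathcal P$ exceeds $Y\setminus G$ by an arbitrarily small volume. This gives ii) and the volume bound in i). The cubes touching $\partial Y$ belong to $\mathcal P$, because $\partial Y\subset Z$.

For iii), let $g_f$ be the mean normal component of $b'$ on $f$. Cubes outside $\mathcal P$ lie in $G$, so this is an extension. The first sum is at most $\sup|b'|^2$. The second is at most $\sum_{Q\not\subset P'}|Q|\sup_Q|b'|^2$, which tends to $\|b'\|^2_{Y\setminus P'}$ as $L\to\infty$. These estimates are uniform in $g$, since the fields $b'$ lie in a finite dimensional space.

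It remains to check the linking. As $L\ge3L_1$, among two adjacent intervals of the fine grid of $[0,1]$ we can select one which meets every vertex and every closed interval of the coarse grid met by the other. Take a cube of $\mathcal P$ containing a point $x$. For each $i$ such that $x_i$ separates two fine intervals, replace the $i$-th factor of the cube by the selected interval. Since $Z$ is a union of products of coarse vertices and intervals, we stay in $\mathcal P$ at each step. The final cube depends only on $x$. So $\mathcal P$ is locally linked, and it is linked because its union is connected. ∎

**Schemes.** From now on $L$ is the integer of Lemma 5.1. A *scheme* in a cube $Q_0$ is a sequence of families $\mathcal K_0=\{Q_0\},\mathcal K_1,\mathcal K_2,\dots$, where $\mathcal K_{i+1}$ is obtained by treating each cube of $\mathcal K_i$ in one of two ways. Either the cube is *subdivided*, that is, replaced by all its $L^n$ subcubes, or it is *perforated*, that is, replaced by a homothetic copy of $\mathcal P$.

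Consider a finite scheme with last family $\mathcal K_J$. Its *final set* is $\bigcup\mathcal K_J$. For a cube $Q$ of the scheme, let $\theta(Q)$ be the fraction of its volume occupied by the final set. Let $\kappa(Q)$ be the least constant such that every flux $g$ on $Q$ has an extension to the cubes $R\in\mathcal K_J$ inside $Q$ with
$$\sum_R|R|\,|g|_R^2\le\kappa(Q)\,|Q|\,|g|_Q^2 .$$
The scheme *has constant* $\Lambda$ if $\kappa\le\Lambda$ and $1/\theta\le\Lambda$ for all its cubes.

An extension of an extension is an extension. This gives three rules.

(a) For a subdivided cube, $\kappa$ is at most the average of $\kappa$ over its children. Indeed its Raviart–Thomas field extends any flux without increasing $|g|$.

(b) For a perforated cube, Lemma 5.1 iii) gives $\kappa\le A\max_{\rm passive}\kappa+\frac12\max_{\rm active}\kappa$, the maxima being taken over its children.

(c) Suppose a scheme is continued by schemes of a common length placed in its last cubes, and that $\kappa$ and $1/\theta$ are at most $\lambda$ at the roots of these. Then $\kappa$ and $1/\theta$ are multiplied by at most $\lambda$ on the old cubes.

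**Lemma 5.2.** *If infinitely many truncations of an infinite scheme in $Y$ have the same constant $\Lambda$, then $K=\bigcap_i\bigcup\mathcal K_i$ is regular.*

*Proof.* Every cube of the scheme satisfies $|K\cap Q|\ge|Q|/\Lambda$. Applied to a cube containing $x$ of the first generation with diameter less than $r$, this gives the first part of (2.1).

Let $u$ be Lipschitz, and denote by $u_f$ its mean on a face $f$. Let $f,f'$ be two faces of a cube $Q$ of the scheme, of side $\ell$. Extend the flux which enters through $f'$ and leaves through $f$ with unit density to the last family of a truncation with constant $\Lambda$. The corresponding piecewise Raviart–Thomas field $b$ satisfies
$$\int b\cdot\nabla u=\ell^{n-1}(u_f-u_{f'}),\qquad\int|b|^2\le n\Lambda\ell^n.$$
Letting the length of the truncation tend to infinity, we get
$$|u_f-u_{f'}|\le C\ell^{1-n/2}\|\nabla u\|_{K\cap Q}.\tag{5.1}$$
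The children of $Q$ are linked, and each face of $Q$ is a union of faces of children. So (5.1) remains true, with a larger $C$, when $f'$ is a face of a child of $Q$.

Let $u_i$ be equal, on each cube of $\mathcal K_i$, to the mean of $u$ on one of its faces. Then $u_i\to u$ uniformly on $K$. For $Q\in\mathcal K_{i_0}$ and $i\ge i_0$, summing the square of the last estimate over the cubes of $\mathcal K_i$ inside $Q$ gives
$$\|u_{i+1}-u_i\|_{K\cap Q}\le CL^{-i}\|\nabla u\|_{K\cap Q}.$$
Summing over $i$, we obtain for every face $f$ of $Q$
$$\|u-u_f\|_{K\cap Q}\le C\ell\,\|\nabla u\|_{K\cap Q}.\tag{5.2}$$

Each $\mathcal K_i$ is locally linked, by induction. At a point interior to a cube of $\mathcal K_{i-1}$ this follows from Lemma 5.1 i). At any other point, the cubes of $\mathcal K_{i-1}$ containing it keep all their subcubes containing it, and the induction hypothesis applies.

Given $x\in K$ and $r\le1$, let $i$ be the largest integer $i\ge0$ with $L^{-i}\ge2r$, or $i=0$ if there is none. The cubes of $\mathcal K_i$ which meet the open ball $B(x,r)$ have a common point. The cubes of $\mathcal K_i$ containing this point are linked, lie in $B(x,Cr)$, and number at most $2^n$. Chaining (5.2) through their common faces gives the second part of (2.1). ∎

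**Lemma 5.3.** *Let $Q_0$ be a cube, $z_1,\dots,z_N\in L^2(Q_0;\mathbb S)$ and $\eta>0$. There are a finite scheme in $Q_0$ with constant $2A$, with final set $H$, and fields $u_1,\dots,u_N\in\mathcal D(Q_0)$ bounded by $\eta$, such that $\|e(u_i)-z_i\|_H\le\eta$ for all $i$.*

*Proof.* We perform $J$ rounds with a small tolerance $\eta'$. Initially $u_i=0$ and $Q_0$ is the only active cube.

In each round, subdivide repeatedly until, on the active region, every residual $z_i-e(u_i)$ is within $\eta'$ in $L^2$ of a function constant on the cubes. Keeping these step functions fixed, subdivide further, and then perforate all the cubes of the active region. In each of them add to $u_i$ the rescaled field $u_\zeta$ of Lemma 5.1, where $\zeta$ is the value of the $i$-th step function. The further subdivision is taken so fine that these additions are bounded by $\eta/J$. The new active region is the union of the active children. Passive children are only subdivided from then on.

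On the passive cubes created in one round, the residual has norm at most $\eta'$, and it does not change afterwards. Its norm $r_l$ on the active region after $l$ rounds satisfies $r_{l+1}\le r_l/4+2\eta'$. So its final norm on $H$ is at most $4^{-J}\|z_i\|_{Q_0}+(J+3)\eta'$. Choose $J$ large and then $\eta'$ small.

Passive cubes have $\theta=1$ and $\kappa\le1$. Hence $\theta\ge1/2$ for every cube of the scheme. Backward induction with (a) and (b) gives $\kappa\le2A$. ∎

**Proof of Theorem 2.2.** We repeat the proof of Theorem 2.1 with a different choice of $K_s$, which will be the final set of a scheme in $Y$.

Continue the scheme of $K_{s-1}$ by subdivisions down to the cubes $Q$ of Proposition 4.1. Subdivide further, until the union $G_s'$ of the cubes contained in $G_s$ satisfies, for all $\zeta$ in the basis,
$$\|e(u_s^\zeta)-\Pi_{h_s}\zeta\|_{P_s\setminus G_s'}\le2\eta_s.$$
Instead of removing the cubes of $G_s'$, apply Lemma 5.3 in each of them to the fields $\Pi_{h_s}\zeta-e(u_s^\zeta)$, with a sufficiently small tolerance. Add the resulting displacements to $u_s^\zeta$, and complete all branches by subdivisions to a common length. The final set $K_s$ satisfies $K_{s-1}\setminus G_s\subset K_s\subset K_{s-1}$, and (4.2) holds.

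Only (4.3) is lost, and it served only to prove $T_\mu\subset T(W)$. So we still have (4.4), $M_\mu=M(W)$ and $T_\mu\supset T(W)$. Since $T(V_0)=\mathbb R^n$, (4.4) shows that $T_\mu=\mathbb R^n$ a.e. on $K$. If $\dim M\equiv m$, it also shows that $\dim M_\mu=m$ a.e. on $K$.

It remains to bound the constants of the schemes. By (a) and Lemma 5.3, all the cubes created at step $s$ have $\kappa\le2A$ and $1/\theta\le2A$. Since $|G_s\cap Q|\le\eta_s|Q|$, the cubes $Q$ themselves satisfy
$$\kappa(Q)\le1+2A\eta_s,\qquad 1/\theta(Q)\le(1-\eta_s/2)^{-1}\le1+2A\eta_s.$$
By (c), every $K_s$ comes from a scheme with constant $\Lambda=2A\prod_{l\ge1}(1+2A\eta_l)<\infty$. Lemma 5.2 shows that $K$ is regular. ∎

**Proof of Corollary 2.3.** If $c(\mu)<\infty$, the Riesz theorem gives an $\mathbb S$-valued $\sigma\in L^2_\mu$ such that
$$\int\sigma\cdot e(u)\,d\mu=\langle F,u\rangle\ \text{ for all }u\in\mathcal D(\mathbb R^n)\text{ vanishing on }\Sigma,\qquad c(\mu)=\int j^*(\sigma)\,d\mu.$$
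In particular $-\operatorname{div}(\sigma\mu)=F$ in $O=\mathbb R^n\setminus\Sigma$.

i) Apply Theorem 2.2 with $M\equiv\{0\}$. If $c(\mu)<\infty$, then (4.6) shows that $\sigma=0$ a.e. on $K\cap O$. Hence $F=0$ in $O$.

ii) Let $K'\subset[0,1]^{n-1}$ be the set of i) in dimension $n-1$, and put $K=K'\times[0,1]$. Let $b(x')$ be one of the vector components of the field $W$ associated with $K'$, and let $\varphi\in\mathcal D([0,1])$. The fields
$$\varphi(x_n)\,b,\qquad\varphi(x_n)\,e_n,\qquad\varphi(x_n)(b\otimes e_n+e_n\otimes b),\qquad\varphi(x_n)\,e_n\otimes e_n$$
are admissible for $\mu=1_K\,dx$. So $T_\mu=\mathbb R^n$, and $M_\mu$ contains the stated space.

For the converse, use (4.6) with the displacements $(u_s^\zeta(x'),0)$ associated with $K'$. It shows that the upper left $(n-1)\times(n-1)$ block of a stress vanishes a.e. in any open set where its divergence is a measure. This identifies $M_\mu$.

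If $\mu(\Sigma)=0$ and $c(\mu)<\infty$, the same argument gives $\operatorname{rank}\sigma\le2$ $\mu$-a.e. For $k\ge2$ we then have $\sigma\cdot e(u)-j_k(e(u))\le j^*(\sigma)$, whence $E_k(\mu)\le c(\mu)$. The reverse inequality always holds, because $j_k\le j$. ∎
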